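# Adaptive Model Selection with Exact Generalized Degrees of Freedom in Orthogonal Linear Mixed-Effects Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive model selection chooses the penalty of an information criterion by minimizing the negative log-likelihood plus an estimate of the generalized degrees of freedom. We ask what it would do if the generalized degrees of freedom were known exactly. We answer for all-subsets selection among $p$ orthogonal effects, with $m$ clusters and known error variance. When the true effects are strong and at least half of the candidates are null, the true model is found with limiting probability $1/2$ for fixed effects. For random effects this probability falls from $1/2$ to $0$ as $m/\log p$ decreases. The excess Kullback–Leibler risk over the best fixed penalty is then asymptotically $\frac32\log p$ for fixed effects, and $(\log p)^2/(m\log\log p)$ for random effects with $m$ fixed. For penalties up to a multiple of $\log p$, we prove an oracle inequality with a remainder of the same order at every parameter value. We also treat data perturbation of size $\tau$, for fixed effects with known covariance. It recovers a model with strong effects consistently if and only if $\tau^2\log p\to\infty$. When $\tau^2\log(p/s)\to\infty$, its maximum risk over $s$-sparse vectors is asymptotically $1+\tau^2$ times the minimax risk.

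**Keywords:** Adaptive penalty; data perturbation; false discovery rate; generalized degrees of freedom; random effects selection

## 1 Introduction

Linear mixed-effects models (LMMs) (Laird and Ware 1982) describe clustered data through fixed and random effects, and an analyst must decide which effects of each kind to keep. Information criteria choose the model $\hat M(\lambda)$ that minimizes

$$-\ell_M+\lambda k_M, \tag{1}$$

where $\ell_M$ is the maximized log-likelihood of model $M$ and $k_M$ is its number of parameters. No single $\lambda$ suits both small and large true models.

Shen and Ye (2002) therefore proposed choosing $\lambda$ from the data. They minimize $-\ell_{\hat M(\lambda)}$ plus an estimate, obtained by data perturbation, of the generalized degrees of freedom (GDF) of the selection rule (Ye 1998). Shen, Huang and Ye (2004) and Shen and Huang (2006) developed the method further. Zhang, Shen and Mumford (2012) extended it to LMMs, where random effects are selected too. Their optimality theorem states that the adaptive penalty asymptotically attains the risk of the best fixed penalty. Its proof starts from the unbiasedness of the criterion at each fixed $\lambda$, but applies this identity at the data-dependent $\hat\lambda$, where it need not hold.

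This raises a basic question. *Suppose that the GDF were estimated without any error. Would adaptive selection be optimal, and would it treat fixed and random effects alike?* The resulting rule cannot be computed from data, but it is the rule that an accurate GDF estimator aims to reproduce.

We answer the question for orthogonal designs with known error variance. An oracle inequality holds for every number of clusters and every parameter value (Theorem 1). Its remainder has the right order, and under strong signals we find the exact excess risk and the limit law of the number of false selections (Theorem 2). Random effects observed in few clusters behave very differently from fixed effects: the number of false selections diverges. For nested candidates, the exact GDF can give a risk proportional to the size of the largest model (Proposition 1). For fixed effects with known covariance, data perturbation avoids the false selections exactly when the perturbation is large enough, and we find its cost in worst-case risk (Theorem 3).

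Several earlier results are close to ours. Tibshirani (2015) computed the degrees of freedom of best subset selection in orthogonal regression. Donoho and Johnstone (1995) observed that unbiased risk estimates choose soft thresholds poorly under extreme sparsity, and Tibshirani and Rosset (2019) studied the optimism caused by such tuning. Abramovich *et al.* (2006) connected penalized selection with the procedure of Benjamini and Hochberg (1995) and identified the special role of the level $1/2$. Finner and Roters (2002) found limit laws for the number of false rejections of that procedure. Oliveira, Lei and Tibshirani (2024) and Fry and Taylor (2023) studied perturbation estimators of the risk of a given rule at an inflated noise level. Greven and Kneib (2010) analyzed the bias of AIC for random effects. To our knowledge, the limit laws, the remainder and the perturbation threshold obtained here are new.

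Section 2 sets up the model and the selection rule. Section 3 treats the exact GDF, and Section 4 treats data perturbation. Section 5 is a discussion, and the proofs are in the Appendix.

## 2 Generalized Degrees of Freedom and Adaptive Model Selection

### 2.1 Orthogonal linear mixed-effects models

For independent clusters $i=1,\dots,m$, let

$$Y_i=X_i\beta+Z_ib_i+\epsilon_i,\qquad b_i\sim N(0,\Psi),\quad \epsilon_i\sim N(0,\sigma^2I),$$

with $b_i$ independent of $\epsilon_i$. We make the following assumption.

**(O)** The variance $\sigma^2=1$ is known, $\Psi=\operatorname{diag}(\psi_j)$, $\sum_iX_i'X_i=I$, and $Z_i'Z_i=I$ and $Z_i'X_i=0$ for each $i$.

There are $p\ge3$ candidate effects in all. Every subset $M$ of them is a candidate model, fitted by maximum likelihood, with $k_M=|M|$.

Under (O), the log-likelihood and the Kullback–Leibler (KL) loss are sums of independent terms, one for each effect. Keeping effect $j$ raises the log-likelihood by $A_j$ and incurs the loss $D_j$. Omitting it incurs the nonrandom loss $B_j$.

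For a fixed effect, put $z_j=(\sum_iX_i'Y_i)_j\sim N(\beta_j,1)$. Then

$$A_j=z_j^2/2,\qquad D_j=(z_j-\beta_j)^2/2,\qquad B_j=\beta_j^2/2.$$

For a random effect, put $v_j=1+\psi_j$ and $U_j=m^{-1}\sum_i(Z_i'Y_i)_j^2\sim v_j\chi^2_m/m$. The estimate of $v_j$ is $\hat v_j=\max(U_j,1)$. With $h(x)=x-1-\log x$,

$$A_j=\tfrac m2h(\hat v_j),\qquad D_j=\tfrac m2h(v_j/\hat v_j),\qquad B_j=\tfrac m2h(v_j).$$

For a null effect, $D_j=d(A_j)$, where $d(a)=a$ for fixed effects. For random effects, $d=d_m$ is defined by

$$d_m(a)=\tfrac m2h(1/u),\qquad\text{where } u=u_m(a)\ge1 \text{ solves } \tfrac m2h(u)=a.$$

Since $d_m'(a)=1/u_m(a)$, the function $d_m$ is increasing and concave, and $d_m(a)\le a$. Moreover, $d_m(a)$ has the order of $\min\{a,\,m\log(2+a/m)\}$. With few clusters, a false random effect can thus improve the likelihood greatly at a small cost in loss. We take $d=d_m$ whenever some candidate is a random effect, and write

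$$\Lambda(a)=a^2/d(a)\ \ge a.$$

### 2.2 Adaptive model selection

Criterion (1) selects $\hat M(\lambda)=\{j:A_j\ge\lambda\}$. Its loss is $L(\lambda)=\sum_jL_j(\lambda)$, where

$$L_j(\lambda)=D_j1\{A_j\ge\lambda\}+B_j1\{A_j<\lambda\}.$$

Write $R_j(\lambda)=EL_j(\lambda)$ and $R=\sum_jR_j$. The GDF of this rule is the expectation of its loss plus its log-likelihood ratio against the truth (Zhang, Shen and Mumford 2012, equations (6) and (8)). Here it equals

$$G(\lambda)=\sum_jG_j(\lambda),\qquad G_j(\lambda)=E\big[(A_j+D_j-B_j)1\{A_j\ge\lambda\}\big].$$

We search over $[0,\bar\lambda]$, where $3\log p\le\bar\lambda<\infty$. The implementation of Zhang, Shen and Mumford (2012) takes $\bar\lambda$ to be three times the logarithm of the number of observations. The *exact adaptive penalty* $\hat\lambda$ is the smallest minimizer of

$$\mathcal C(\lambda)=-\sum_jA_j1\{A_j\ge\lambda\}+G(\lambda). \tag{2}$$

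It exists because $\mathcal C$ is lower semicontinuous. We compare its risk with $R^*=\min_{0\le\lambda\le\bar\lambda}R(\lambda)$.

## 3 Selection with Exact Generalized Degrees of Freedom

### 3.1 An oracle inequality

The first result allows fixed and random candidates together, with effects of any size.

**Theorem 1** (oracle inequality). *Assume (O). For each $\varepsilon>0$ there is a constant $C_\varepsilon$, depending only on $\varepsilon$, such that for all $m\ge1$, $p\ge3$, $\bar\lambda\ge3\log p$, $\beta$ and $\Psi$,*

$$EL(\hat\lambda)\le(1+\varepsilon)R^*+C_\varepsilon\Lambda(\bar\lambda).$$

### 3.2 False selections and excess risk

Let $V$ be the number of null effects in $\hat M(\hat\lambda)$. Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit Poisson process, with $\Gamma_0=0$, and let $W$ be a standard Brownian motion. For $0<q<1$, define

$$V_q=\arg\max_{k\ge0}\,(qk-\Gamma_k).$$

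**Theorem 2** (limit laws). *Assume (O), and let $p\to\infty$, with $m$ and $\bar\lambda$ allowed to vary. Assume that: (1) the candidates are all fixed effects or all random effects; (2) the number $s$ of true effects is at most $p/2$; (3) (strong signals)*

$$\sum_{j\ \mathrm{true}}E\big[(\bar\lambda+D_j+B_j)1\{A_j<\bar\lambda\}\big]\to0 .$$

*Then all true effects are selected with probability tending to one, and*

$$EL(\hat\lambda)-R^*\sim\log p+\tfrac12\Lambda(\log p). \tag{3}$$

*Put $r=d(\log p)/\log p$.*

*(a) If $r\to r_0>0$ and $q=1/(1+r_0)$, then $V$ converges in law to $V_q$. The true model is selected with limiting probability $1-q$.*

*(b) If $r\to0$, then $r^2V$ converges in law to $\arg\max_{t\ge0}\{W(t)-t\}$. The true model is selected with probability tending to zero.*

Assumption (3) is vacuous when $s=0$. For fixed effects it holds if every nonzero $|\beta_j|$ is at least $3\sqrt{2\bar\lambda}$. For random effects with $m\ge3$ it holds if the nonzero $\psi_j$ are large enough, because each summand is $O(v_j^{1-m/2})$ as $v_j\to\infty$.

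For fixed effects, $r=1$. The true model is selected with limiting probability $1/2$, and (3) equals $\frac32\log p$.

For random effects with $m/\log p\to\gamma\in(0,\infty)$, part (a) gives

$$1-q=\frac{\log u+1/u-1}{u+1/u-2},\qquad\text{where } u>1 \text{ solves } u-1-\log u=2/\gamma .$$

The following table gives some values, including the two limiting cases.

| $\lim m/\log p$ | 0 | 0.1 | 1 | 10 | $\infty$ |
|---|---|---|---|---|---|
| Limiting probability of correct selection | 0 | 0.10 | 0.27 | 0.41 | 0.50 |

The event $\{V_q>0\}$ says that $\Gamma_k<qk$ for some $k$. This is the limiting form of the event that the Benjamini–Hochberg procedure at level $q$, applied to the null effects alone, makes a rejection. With few clusters the level approaches the critical value $1$. For fixed $m$, the rule selects of the order of $(\log p/\log\log p)^2$ false random effects, and (3) is asymptotic to $(\log p)^2/(m\log\log p)$.

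Together, the two theorems give the condition for asymptotic optimality.

**Corollary 1** (asymptotic optimality). *Assume (O), $p\to\infty$ and $\bar\lambda=O(\log p)$. If $R^*/\Lambda(\log p)\to\infty$, then $EL(\hat\lambda)/R^*\to1$. Under the assumptions of Theorem 2, with $m\ge3$ in the case of random effects, $EL(\hat\lambda)/R^*\to1$ if and only if $s/\Lambda(\log p)\to\infty$.*

### 3.3 Nested candidates

Theorem 1 concerns all-subsets selection. It fails for order selection, although there are then far fewer candidate models.

**Proposition 1** (nested models). *Assume (O), with fixed effects only and $\beta=0$. Let the candidates be $\{1,\dots,k\}$ for $0\le k\le p$, and choose $\lambda\in[0,\bar\lambda]$ using the exact GDF of the corresponding selection rule. Then, as $p\to\infty$, $R^*\to0$ and $\liminf EL(\hat\lambda)/p>0$.*

## 4 Selection through Data Perturbation

We now turn to the rule that is used in practice. Suppose that only fixed effects are being selected and that the covariance matrix $\Sigma$ of the stacked response $Y$ is known. It is enough here that $X'\Sigma^{-1}X=I$, so that $z=X'\Sigma^{-1}Y\sim N(\beta,I)$.

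Data perturbation adds $N(0,\tau^2\Sigma)$ noise to $Y$, with $0<\tau\le1$, and repeats the selection. Write $t=\sqrt{2\lambda}$, and let $\phi_\tau$ be the $N(0,\tau^2)$ density. Without Monte Carlo error, the GDF estimate is $\hat G(t)=\sum_jg(z_j,t)$. By Gaussian integration by parts, with $z^*\sim N(z,\tau^2)$,

$$g(z,t)=\tau^{-2}\operatorname{cov}\big(z^*1\{|z^*|\ge t\},z^*\big)=P(|z^*|\ge t)+t\{\phi_\tau(t-z)+\phi_\tau(t+z)\}.$$

Let $\hat\lambda_\tau$ minimize (2) over $[0,\bar\lambda]$ with $\hat G$ in place of $G$.

**Theorem 3** (perturbation size). *In this setting, let $p\to\infty$, with $\tau\in(0,1]$ allowed to vary.*

*(a) Suppose that at most $p/2$ coefficients are nonzero, each of absolute value at least $3\sqrt{2\bar\lambda}$. Then $\hat M(\hat\lambda_\tau)$ is the true model with probability tending to one if and only if $\tau^2\log p\to\infty$.*

*(b) If $1\le s\le p$ and $\tau^2\log(p/s)\to\infty$, then*

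$$\sup_{\|\beta\|_0\le s}EL(\hat\lambda_\tau)=\{1+\tau^2+o(1)\}\,s\log(p/s).$$

The minimax KL risk over this class is asymptotic to $s\log(p/s)$ (Donoho *et al.* 1992; Su and Candès 2016). Other methods are known to attain it adaptively (Abramovich *et al.* 2006; Su and Candès 2016). Theorem 3 shows that the customary choice $\tau=0.5$ is consistent and exceeds the minimax risk by a factor $1.25$. If $\tau\to0$ and $\tau^2\log p\to\infty$, the rule remains consistent. It is then also asymptotically minimax for all $s\le p^{1-\delta}$, for any fixed $\delta>0$.

The estimated GDF can therefore select better than the exact GDF. At a null effect, the perturbed statistic has variance $1+\tau^2$, and the proof shows that the resulting upward bias of $\hat G$ excludes the false effects. This agrees qualitatively with Case 1 of Example 2 in Zhang, Shen and Mumford (2012), where $\tau=0.5$ gave a correct-fit rate of 1.00.

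## 5 Discussion

Unbiasedness of the criterion at each penalty does not make adaptive selection optimal. In orthogonal LMMs, optimality with the exact GDF is guaranteed once the oracle risk dominates $\Lambda(\log p)$, and this order cannot be lowered. For random effects observed in a fixed number of clusters, the required risk is nearly the square of that for fixed effects. Reducing the bias of a GDF estimator need not improve selection, and the perturbation size matters.

We have assumed orthogonal effects and a known error variance throughout. Theorem 3 also assumes a known covariance matrix, so it does not cover data perturbation for random effects. That case and correlated designs are not resolved here.

## Appendix

The letters $c$ and $C$ denote positive constants that may change between occurrences. We write $\phi$ and $\bar\Phi$ for the standard normal density and upper tail. The first lemma uses the offset symmetrization of Liang, Rakhlin and Sridharan (2015).

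**Lemma 1.** *Let $(T_j,\xi_j)$ be finitely many independent pairs with $0\le\xi_j\le b$. Let $N(\lambda)=\sum_jf_j(\lambda)$, where either $f_j=\xi_j1\{T_j\ge\lambda\}$ for all $j$ or $f_j=\xi_j1\{T_j<\lambda\}$ for all $j$. For $0<\varepsilon\le1$, the variable $S=\sup_\lambda(|N-EN|-\varepsilon EN)_+$ satisfies*

$$P(S>x)\le4e^{-\varepsilon x/(9b)}.$$

**Proof of Lemma 1.** For each choice of sign,

$$\pm(N-EN)-\varepsilon EN=\sum_j\{\kappa(f_j-Ef_j)-\tfrac\varepsilon2(f_j+Ef_j)\},\qquad \kappa=\pm1+\tfrac\varepsilon2 .$$

Let $S_\pm$ be the positive part of the supremum over $\lambda$, and put $\theta=4\varepsilon/(9b)$. By Jensen's inequality, we may replace $Ef_j$ by an independent copy of $f_j$ when bounding $Ee^{\theta S_\pm/4}$. Exchange each $f_j$ with its copy according to an independent random sign $e_j$. The Cauchy–Schwarz inequality then gives

$$Ee^{\theta S_\pm/4}\le Ee^{\theta S'/2},\qquad S'=\sup_\lambda\Big\{\sum_jf_j(\lambda)(\kappa e_j-\varepsilon/2)\Big\}_+ .$$

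Condition on the pairs and order them by $T_j$. Then $S'$ is at most the maximum of the partial sums of the independent terms $\xi_j(\kappa e_j-\varepsilon/2)$. Since $|\kappa|\le3/2$,

$$E\exp\{\theta\xi_j(\kappa e_j-\varepsilon/2)\}\le\exp(\theta^2\kappa^2\xi_j^2/2-\theta\varepsilon\xi_j/2)\le1.$$

The maximal inequality for nonnegative supermartingales gives $P(S'>x)\le e^{-\theta x}$. Hence $Ee^{\theta S'/2}\le2$, and Markov's inequality completes the proof. ∎

**Lemma 2.** *The following hold uniformly in $m$ and the parameters.*

*(i) $D_j+B_j\ge d(A_j)/2$.*

*(ii) $D_j\le\max(B_j,J_j)$ for a variable $J_j\ge0$ with $P(J_j>x)\le e^{-x}$.*

*(iii) For a null effect and $\lambda\ge1$, $ce^{-\lambda}/\lambda\le P(A_j\ge\lambda)\le e^{-\lambda}$.*

*(iv) If $P(A_j<\bar\lambda)>\varepsilon$, then $B_j\le C_\varepsilon\bar\lambda$.*

**Proof of Lemma 2.** For a fixed effect, (i) follows from $(z-\beta)^2+\beta^2\ge z^2/2$. The other parts follow from normal tail bounds, with $J_j=D_j$.

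For a random effect, drop the index $j$. We use the Chernoff bound $\exp\{-\frac m2h(x)\}$ for the tail of $\chi^2_m/m$ beyond $x$, on either side of $1$. We also use

$$\sqrt m\,\{u_m(a)-1\}\le Ca\qquad(a\ge1), \tag{4}$$

which follows from $h(u)\ge c\min\{(u-1)^2,u-1\}$ for $u\ge1$.

(i) For $u\ge1$, the minimum of $h(v/u)+h(v)$ over $v>0$ is $\log\{(1+u)^2/(4u)\}$. This is at least $h(1/u)/2$. Indeed, both vanish at $u=1$, and their derivatives are $(u-1)/\{u(1+u)\}$ and $(u-1)/(2u^2)$.

(ii) If $\hat v\le v$, then $D\le B$. Otherwise $U>v$, and $D\le J:=\frac m2h(U/v)1\{U>v\}$ because $h(1/x)\le h(x)$ for $x\ge1$.

(iii) The upper bound is the Chernoff bound. On $(0,\infty)$, the density of $A$ is $2c_me^{-a}/[m\{u_m(a)-1\}]$, where $c_m=(m/2)^{m/2}e^{-m/2}/\Gamma(m/2)\ge c\sqrt m$. Now use (4).

(iv) Put $\bar u=u_m(\bar\lambda)$ and $x=v/\bar u$. If $x\le1$, then $B\le\bar\lambda$. If $x>1$, the Chernoff bound gives $\frac m2h(1/x)\le\log(1/\varepsilon)$, so $x-1\le C_\varepsilon/\sqrt m$. By (4),

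$$B=\tfrac m2\{h(x)+h(\bar u)+(x-1)(\bar u-1)\}\le C_\varepsilon\bar\lambda.\qquad∎$$

### Proof of Theorem 1

Take $\varepsilon<1/4$.

*Step 1: the risk function at $\hat\lambda$.* Put $N(\lambda)=\sum_jA_j1\{A_j\ge\lambda\}$. Up to an additive constant,

$$\mathcal C(\lambda)=R(\lambda)-\{N(\lambda)-EN(\lambda)\}. \tag{5}$$

Let $\lambda^*$ minimize $R$, and let $N^*(\lambda)=|N(\lambda)-N(\lambda^*)|$. An effect that contributes to $N^*(\lambda)$ has $A_j<\bar\lambda$. It is kept at one of the two penalties and omitted at the other. Put $\rho=\bar\lambda/d(\bar\lambda)\ge1$. For such an effect, concavity of $d$ and Lemma 2(i) give

$$A_j\le\rho\,d(A_j)\le2\rho\{L_j(\lambda)+L_j(\lambda^*)\}.$$

Hence $EN^*(\lambda)\le2\rho\{R(\lambda)+R^*\}$.

Apply Lemma 1 to $N^*$ on each side of $\lambda^*$, with $b=\bar\lambda$ and with $\varepsilon/(2\rho)$ in place of $\varepsilon$. Since $\mathcal C(\hat\lambda)\le\mathcal C(\lambda^*)$, we obtain

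$$R(\hat\lambda)\le R^*+\varepsilon\{R(\hat\lambda)+R^*\}+S,\qquad ES\le C\rho\bar\lambda/\varepsilon=C\Lambda(\bar\lambda)/\varepsilon. \tag{6}$$

It remains to compare $EL(\hat\lambda)$ with $ER(\hat\lambda)$. Call effect $j$ *weak* if $P(A_j<\bar\lambda)>\varepsilon$, and *strong* otherwise. Note that

$$\sum_jE[J_j1\{J_j>\bar\lambda\}]\le p(1+\bar\lambda)e^{-\bar\lambda}\le C. \tag{7}$$

*Step 2: weak effects.* By Lemma 2(iv), these have $B_j\le b:=C_\varepsilon\bar\lambda$, and we may take $b\ge\bar\lambda$. By Lemma 2(ii), $D_j\le\min(D_j,b)+J_j1\{J_j>b\}$. Apply Lemma 1 to the sums over weak effects of $\min(D_j,b)1\{A_j\ge\lambda\}$ and of $B_j1\{A_j<\lambda\}$. With (7), this gives

$$E\sum_{\rm weak}L_j(\hat\lambda)\le(1+\varepsilon)E\sum_{\rm weak}R_j(\hat\lambda)+C_\varepsilon\bar\lambda .$$

*Step 3: strong effects.* We use a leave-one-out argument of the kind familiar in multiple testing (Ferreira and Zwinderman 2006). Let $\hat\lambda_j$ be the smallest minimizer of (2) after deleting the term $-A_j1\{A_j\ge\lambda\}$. It is independent of the data for effect $j$.

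The deleted term attains its minimum at every $\lambda\le A_j$. Therefore $\hat\lambda=\hat\lambda_j$ whenever $A_j\ge\hat\lambda_j$. Otherwise, $L_j(\hat\lambda_j)=B_j$ and $A_j<\bar\lambda$. In either case,

$$L_j(\hat\lambda)\le L_j(\hat\lambda_j)+(D_j-B_j)_+1\{A_j<\bar\lambda\}.$$

A strong random effect has $v_j>u_m(\bar\lambda)$, because the median of $\chi^2_m$ is below $m$. The last term then vanishes. A strong fixed effect has $B_j\ge\bar\lambda$, so the last term is at most $J_j1\{J_j>\bar\lambda\}$. By (7), these terms have bounded total expectation. Independence gives

$$EL_j(\hat\lambda_j)=ER_j(\hat\lambda_j)=E\{R_j(\hat\lambda)\mid A_j\ge\bar\lambda\}\le ER_j(\hat\lambda)/(1-\varepsilon).$$

Steps 2 and 3 show that $EL(\hat\lambda)\le(1+2\varepsilon)ER(\hat\lambda)+C_\varepsilon\bar\lambda$. Combine this with (6) and rescale $\varepsilon$. ∎

### Proof of Theorem 2

Put $a=\log p$ and $\Lambda=\Lambda(a)=a/r$. We have $c/a\le r\le1$. By passing to subsequences, we may assume that $r\to r_0\in[0,1]$.

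Let $N_0$, $L_0$ and $R_0$ be the sums over the $n_0=p-s$ null effects that correspond to $N$, $L$ and $R$. Up to a term not depending on $\lambda$,

$$\mathcal C=R_0-(N_0-EN_0)+\zeta,\qquad \zeta(\lambda)=\sum_{j\ \rm true}\big[A_j1\{A_j<\lambda\}+G_j(\lambda)-G_j(0)\big].$$

Assumption (3) gives $E\sup|\zeta|\to0$, and it shows that all true effects are kept with probability tending to one. It also gives

$$E\sup_\lambda\Big|\sum_{j\ \rm true}\{L_j(\lambda)-D_j\}\Big|\to0.$$

By Lemma 2(iii), $R_0(\bar\lambda)\le EN_0(2a)\to0$. Hence

$$R^*=\sum_{j\ \rm true}ED_j+o(1),\qquad EL(\hat\lambda)-R^*=EL_0(\hat\lambda)+o(1). \tag{8}$$

*Step 1: tightness and uniform integrability.* For $\lambda\le2a$, concavity of $d$ gives $E\{N_0(\lambda)-N_0(2a)\}\le(2/r)R_0(\lambda)$. Apply Lemma 1 to $N_0(\lambda)-N_0(2a)$, with $b=2a$ and $\varepsilon=r/4$, and compare $\mathcal C(\hat\lambda)$ with $\mathcal C(2a)$. This gives

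$$R_0(\hat\lambda)\le2S_1+2R_0(2a)+4\sup|\zeta|,\qquad P(S_1>x)\le4e^{-cx/\Lambda}.$$

The inequality is trivial when $\hat\lambda\ge2a$. A second application of Lemma 1 gives

$$L_0(\hat\lambda)\le2R_0(\hat\lambda)+S_2+N_0(2a),\qquad P(S_2>x)\le4e^{-cx/a}.$$

Thus $R_0(\hat\lambda)=O_P(\Lambda)$, and $L_0(\hat\lambda)/\Lambda$ is uniformly integrable.

*Step 2: Poisson approximation.* For a null gain $A$ and $\lambda>0$, put $y=\pi(\lambda)=n_0P(A\ge\lambda)$. Let $\alpha$ be the inverse of $\pi$, and let $K(y)$ count the null effects with $A_j\ge\alpha(y)$. On $[0,a^3]$, $K$ is the counting process of $n_0$ independent uniform points in $[0,n_0]$. It can therefore be coupled to equal a unit Poisson process there, with probability tending to one.

By Lemma 2(iii), $\alpha(y)=a+O(\log a)$ on $[1/a,a^3]$, and $\alpha(y)\le a+\log(1/y)$ for $y\le1/a$. By concavity, $d(\alpha(y))/d(a)\to1$ uniformly on $[1/a,a^3]$. Now

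$$R_0(\lambda)=\int_0^yd(\alpha(x))\,dx\ge\{1-o(1)\}\,d(a)\min(y,a^3).$$

Since $\Lambda=d(a)/r^2$ and $r^{-2}=o(a^3)$, Step 1 shows that $\hat y=\pi(\hat\lambda)$ is $O_P(r^{-2})$.

Fix $b>0$ and consider $y\le b/r^2$. With probability tending to one, $K(1/a)=0$. We have

$$N_0-EN_0=a\{K(y)-y\}+\int_0^y\{\alpha(x)-a\}\,\{dK(x)-dx\}.$$

On that event, the integral over $(0,1/a]$ is $o(1)$. Since $\alpha$ is monotone, integration by parts bounds the rest by

$$C\log a\sup_{x\le b/r^2}|K(x)-x|=O_P(r^{-1}\log a).$$

Also, $R_0/a=ry+o(1/r)$. Up to a term not depending on $y$, we conclude that

$$-\mathcal C/a=K(y)-(1+r)y+o_P(1/r), \tag{9}$$

uniformly for $\pi(\bar\lambda)\le y\le b/r^2$. Note that $\pi(\bar\lambda)\to0$.

*Step 3: limits.* Suppose that $r_0>0$. The supremum of $K(y)-y/q$ over $\{y:K(y)=k\}$ is $k-\Gamma_k/q$. This sequence has a unique maximizer almost surely. By (9) and tightness, $V=K(\hat y)$ converges in law to $V_q$.

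Suppose that $r_0=0$. Multiply (9) by $r$ and put $y=t/r^2$. The right side converges in law to $W(t)-t$, uniformly on compact sets. By tightness and uniqueness of the maximizer, $r^2\hat y$ converges in law to $T=\arg\max_{t\ge0}\{W(t)-t\}$. So does $r^2K(\hat y)$. Since $T>0$ almost surely, (b) follows.

We now use a fluctuation identity (Spitzer 1956; Feller 1971, Chapter XII). For a random walk $S_k$ with continuous steps and negative drift, the time of the maximum has generating function

$$x\mapsto\exp\Big\{\sum_{k\ge1}(x^k-1)P(S_k>0)/k\Big\}.$$

In our case,

$$P(\Gamma_k<qk)=\int_0^qk^2\,\frac{e^{-kx}(kx)^{k-1}}{k!}\,dx .$$

The fraction is the Borel probability function, whose first two moments are $(1-x)^{-1}$ and $(1-x)^{-3}$. Therefore

$$P(V_q=0)=\exp\Big\{-\int_0^q\frac{dx}{1-x}\Big\}=1-q,\qquad EV_q=\int_0^q\frac{dx}{(1-x)^3}=\frac{1+2r_0}{2r_0^2}.$$

The same identity in continuous time (Bertoin 1996, Chapter VI) gives $ET=\int_0^\infty P\{W(t)>t\}\,dt=1/2$.

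Finally, $L_0(\hat\lambda)/\Lambda=\{1+o_P(1)\}r^2V$. By uniform integrability, $EL_0(\hat\lambda)/\Lambda\to r_0+\frac12$ in both cases. With (8), this proves (3). ∎

### Proof of Corollary 1

Since $d$ is increasing, $\Lambda(\bar\lambda)=O\{\Lambda(\log p)\}$. The first assertion follows from Theorem 1.

For the second, by (3) and (8) it suffices to show that $c\le ED_j\le C$. For fixed effects, $ED_j=1/2$. For random effects, Jensen's inequality for the logarithm gives

$$ED_j\le\tfrac m2Eh(m/\chi^2_m)\le m/(m-2).$$

Also, $D_j\ge c$ on the event $\{U_j\ge v_j(1+m^{-1/2})\}$, which has probability at least $c$. ∎

### Proof of Proposition 1

Let $\hat k(\lambda)$ be the selected order. Both the likelihood gain and the loss equal $L(\lambda)=\frac12\sum_{j\le\hat k(\lambda)}z_j^2$. Thus $G=2EL\ge0$, and the adaptive criterion is $G-L$. Since $L(\lambda)\ge\lambda\hat k(\lambda)$,

$$R^*\le\sum_kE\big[\tfrac12\chi_k^2\,1\{\chi^2_k\ge2\bar\lambda k\}\big]\to0.$$

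Take $\lambda=\frac12+b/\sqrt p$. By Donsker's theorem, $\hat k(\lambda)/p$ converges in law to $T_b=\arg\max_{0\le t\le1}\{W(t)/\sqrt2-bt\}$. Choose $b$ so large that $ET_b<1/8$. Doob's inequality gives $G(\lambda)=E\hat k(\lambda)+O(\sqrt p)$, which is at most $p/8$ for large $p$.

The event $\{\hat k(\lambda)>3p/4\}$ has probability bounded away from zero. On it, $L(\lambda)\ge3p/8$, so the minimum of the criterion is at most $-p/4$. Because $G\ge0$, this forces $L(\hat\lambda)\ge p/4$. ∎

### Proof of Theorem 3

Put $\omega^2=1+\tau^2$. Consider a set of $n_0\in[p/2,p]$ null coordinates. With sums over that set, define

$$K(t)=\sum1\{|z_j|\ge t\},\qquad H(t)=\sum z_j^21\{|z_j|\ge t\},\qquad \hat G_0(t)=\sum g(z_j,t).$$

The function $\nu(t)=EH(t)=2n_0\{\bar\Phi(t)+t\phi(t)\}$ is decreasing, and $E\hat G_0(t)=\nu(t/\omega)\ge\nu(t)$.

**Lemma 3.** *Let $a\le\log p$, $\tau^2a\to\infty$ and $t_0=\sqrt{a/2}$.*

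*(i) With probability $1-O(p^{-7})$, $\hat G_0(t)\ge0.9\nu(t)$ and $H(t)\le1.1\nu(t)$ for all $t\le t_0$. Moreover, $\nu(t_0)\ge cpe^{-a/4}$.*

*(ii) The variable $\Delta=\sup_{t\ge t_0}(H-\hat G_0)_+$ satisfies $P(\Delta=0)\to1$ and $E\Delta=o(\log p)$.*

*(iii) For fixed $\delta\in(0,1)$, with probability tending to one, $\hat G_0(t)\ge cpe^{-(1-\delta)^2a}$ whenever $t_0\le t\le(1-\delta)\omega\sqrt{2a}$.*

**Proof of Lemma 3.** (i) By the Dvoretzky–Kiefer–Wolfowitz inequality and normal tail bounds, with the stated probability,

$$\sup|K-EK|\le p^{2/3},\qquad\max|z_j|\le4\sqrt{\log p}.$$

Let $t\le t_0$. As functions of $|z|$, both $g(z,t)$ and $z^21\{t\le|z|\le4\sqrt{\log p}\}$ have total variation $O(\log p)$. Integration by parts gives $\hat G_0\ge\nu-Cp^{2/3}\log p$ and $H\le\nu+Cp^{2/3}\log p$. These errors are negligible, because $\nu(t)\ge\nu(t_0)\ge cpe^{-a/4}\ge cp^{3/4}$.

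For the other parts, put $t_*=\sqrt{6\log p}$, so that $\nu(t_*)\to0$. By Lemma 1 there are variables $S$ and $S'$, with uniformly exponential tails, such that for all $t$,

$$|K(t)-EK(t)|\le\tfrac14EK(t)+S,\qquad H(t)\le2\nu(t)+S'\log p+H(t_*). \tag{10}$$

For $t\ge t_0$, put $y=t/\omega^2$. Monotonicity of Mills' ratio gives $EK(y)/EK(t)\ge e^{\tau^2t^2/4}$, which tends to infinity uniformly. So, for large $p$, the condition $EK(y)\ge8S$ implies $K(y)-K(t)\ge EK(y)/4$.

Each coordinate with $y\le|z_j|<t$ contributes at least $t\phi_\tau(t-y)$ to $\hat G_0(t)$. Also, $EK(y)\ge cp\,\phi(y)/y$ and $(t-y)^2/\tau^2+y^2=t^2/\omega^2$. Hence

$$EK(t/\omega^2)\ge8S\quad\Longrightarrow\quad\hat G_0(t)\ge cp\,\tau^{-1}e^{-t^2/(2\omega^2)}\ge\Omega_p\,\nu(t), \tag{11}$$

where $\Omega_p=\inf_{t\ge t_0}c(\tau t)^{-1}e^{\tau^2t^2/4}\to\infty$. In the range of (iii), $EK(t/\omega^2)\to\infty$ uniformly, so (11) proves (iii).

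For (ii), fix $\delta>0$ and define $t_\delta$ by $EK(t_\delta)=\delta$. Then $t_\delta^2\sim2\log p$. On $[t_0,t_\delta]$, we have

$$EK(t/\omega^2)\ge\delta e^{\tau^2t_\delta^2/4}\to\infty,\qquad\nu(t)\ge\delta\log p.$$

By (10) and (11), $\hat G_0\ge H$ throughout this interval with probability tending to one. With probability at least $1-\delta$, $H$ vanishes beyond $t_\delta$. As $\delta$ is arbitrary, $P(\Delta=0)\to1$.

For each $t\ge t_0$, either (11) applies and $\hat G_0(t)\ge2\nu(t)$, or $EK(t)<8S$ and $\nu(t)\le8St_*^2+\nu(t_*)$. By (10), $\Delta\le C(1+S+S')\log p+H(t_*)$. Thus $\Delta/\log p$ is uniformly integrable, and $E\Delta=o(\log p)$. ∎

We return to the theorem. Write $\bar t=\sqrt{2\bar\lambda}$ and $\hat t=(2\hat\lambda_\tau)^{1/2}$. Let $\mathcal S$ be a set of at most $p/2$ coordinates that contains the support of $\beta$, and take its complement as the null set. Up to a term not depending on $t$, the criterion is

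$$F(t)=\sum_{j\in\mathcal S}\big[\tfrac12z_j^21\{|z_j|<t\}+g(z_j,t)\big]+\hat G_0(t)-\tfrac12H(t).$$

*Part (a).* Let $\mathcal S$ be the support. With probability tending to one, $|z_j|\ge2\bar t$ for all $j\in\mathcal S$. Then all true effects are kept, and $|g(z_j,t)-1|\le C\bar te^{-\bar\lambda}$ for $t\le\bar t$. The first sum in $F$ is therefore $|\mathcal S|+o(1)$, uniformly in $t$.

Suppose that $\tau^2\log p\to\infty$, and apply Lemma 3 with $a=\log p$. With probability tending to one, every $t$ that selects a null effect satisfies

$$\hat G_0(t)-\tfrac12H(t)\ge\min(cp^{3/4},\,t_0^2/2)\to\infty.$$

On the other hand, $E\hat G_0(\bar t)=\nu(\bar t/\omega)\to0$. So, with probability tending to one, no null effect is selected.

Conversely, suppose that $\tau\sqrt{3\log p}\le\kappa_0$ along a subsequence. Choose $b$ such that $2\phi(b/\kappa)/\kappa\le1/8$ for all $0<\kappa\le\kappa_0$. Take $t$ with $EK(t)=\delta$. For large $p$ we have $\tau t\le\kappa_0$, so

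$$E\hat G_0(t)=\nu(t/\omega)\le C\delta e^{\kappa_0^2/2}t^2.$$

Fix $\delta<1/4$ so that this is at most $t^2/16$.

For each null $j$, consider the event that $|z_j|\ge t+b/t$, while the other null coordinates are below $t$ in absolute value and contribute at most $t^2/8$ to $\hat G_0(t)$. These events are disjoint. By independence and Markov's inequality, their union has probability at least $\delta e^{-b}(\frac12-\delta)+o(1)$.

On each of them, $g(z_j,t)\le1+t^2/8$, so $\hat G_0(t)-H(t)/2\le1-t^2/4\to-\infty$. Any threshold that selects no null effect has $\hat G_0-H/2\ge0$. A null effect is thus selected with probability bounded away from zero.

*Part (b), upper bound.* Put $a=\log(p/s)$ and take $|\mathcal S|=s$. Then $a\to\infty$, and $sa\ge\log p$ for large $p$. Let $t_1=\omega\sqrt{2a}\le\bar t$. Since $0\le g(z,t)\le1+t/\tau$,

$$F(\hat t)\le F(t_1)\le Q:=s(\omega^2a+1+t_1/\tau)+\hat G_0(t_1).$$

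Here $E\hat G_0(t_1)=\nu(\sqrt{2a})=O(s\sqrt a)$ and $t_1/\tau=o(a)$. Hence $EQ=\{\omega^2+o(1)\}sa$.

For $\delta>0$, the inequality $\beta_j^2\le(1+\delta)z_j^2+(1+\delta^{-1})(z_j-\beta_j)^2$ and the bound $F(\hat t)\le Q$ give

$$L(\hat\lambda_\tau)\le(1+\delta)\{Q+H(\hat t)-\hat G_0(\hat t)\}+(1+\delta^{-1})\sum_{j\in\mathcal S}D_j .$$

The last term has mean $O(s)$. We bound $H(\hat t)-\hat G_0(\hat t)$ in three cases.

- If $\hat t\ge t_0$, it is at most $\Delta$, whose mean is $o(sa)$.
- If $\hat t<t_0$ and the event of Lemma 3(i) holds, then $Q\ge F(\hat t)\ge0.35\nu(\hat t)\ge cse^{3a/4}$. For large $p$ this forces $Q\le2\hat G_0(t_1)$. The difference is then at most $0.2\nu(\hat t)\le2\hat G_0(t_1)$, whose mean is $o(sa)$.
- Outside that event, it is at most $H(0)$. By the Cauchy–Schwarz inequality, the contribution to the mean is $o(1)$.

All these bounds are uniform in $\beta$. Letting $\delta\downarrow0$ gives the upper bound.

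*Part (b), lower bound.* Fix $\delta\in(0,1/4)$. Let $s$ coefficients equal $(1-2\delta)\omega\sqrt{2a}$, and put $t'=(1-\delta)\omega\sqrt{2a}$. By the three parts of Lemma 3, with probability tending to one,

$$\inf_{t\le t'}F(t)\ge cs\min\{e^{3a/4},\,e^{\delta(2-\delta)a}\}.$$

Since $F(\hat t)\le Q=O_P(sa)$, it follows that $P(\hat t>t')\to1$. A proportion $1-o_P(1)$ of the true coordinates have $|z_j|<t'$. Each of them is then omitted, with loss $(1-2\delta)^2\omega^2a$. Letting $\delta\downarrow0$ completes the proof. ∎
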